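# Nearly Linear Cost Solution of the Saddle Point Systems for a Class of Monotone Discretizations of Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the saddle point systems generated by the Gauss–Newton method for optimal transport with the continuity equation as constraint. For two monotone schemes of Lax–Friedrichs type, we show that the Schur complement is spectrally equivalent to a matrix whose inverse is applied by solving one sparse, diagonally dominant M-matrix system. This holds at every iterate with positive density that satisfies the discrete state equation and a strict CFL-type condition. The constants depend on that condition alone, and not on the mesh, the regularization parameter, the smoothness of the velocity, the contrast of the density, or the nonnegative diagonal state Hessian. With a known randomized solver for directed Laplacians, a system of order $N$ is then solved to accuracy $\varepsilon$ in $N\log^{O(1)}(N)\log(1/\varepsilon)$ exact arithmetic operations.

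For one of the schemes, on a periodic grid in $d$ dimensions with time step proportional to the mesh size, we also solve the entire nonlinear problem in $N^{1+1/(d+1)}\log^{O(1)}(N/\varepsilon)$ operations. This second result assumes end densities of equal mass with an exponentially small lower bound, regular convex Lipschitz running costs, and a kinetic energy that is quadratic except near the CFL limit.

**Key words.** saddle point problems, preconditioning, hyperbolic PDEs, Monge–Kantorovich problem, numerical viscosity, M-matrices, directed Laplacians

**AMS subject classifications.** Primary 65F08, 49M15. Secondary 49Q22, 65Y20.

## 1. Introduction

The fluid formulation of optimal transport [4] is an optimization problem with a hyperbolic PDE as constraint. Variants of it occur in image registration, crowd motion and mean field games. Newton-type methods for these problems often need few steps, but each step requires the solution of a saddle point system coupling all time levels. The central linear algebra question is whether such a system can be solved at a cost essentially proportional to its size.

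Benzi, Haber and Taralli [7] introduced a block triangular preconditioner based on the Schur complement $S$ of a diagonally perturbed Hessian. Their algebraic multigrid solves with $S$ did not scale, and they left a scalable solver as an open problem. Haber and Horesh [15] proposed a multilevel method for a staggered discretization. Solvers for viscous mean field games [1] lose efficiency as the viscosity vanishes. Facca, Todeschi, Natale and Benzi [12] observed slightly superlinear cost with a commutator-based preconditioner, which deteriorates in the last interior point steps. See [8, 18] for recent Newton methods.

Provably robust preconditioners are known for several elliptic and convection-diffusion problems in which the control is a source term [21, 22]. We know of no comparable bound for transport with rough velocities and densities. First-order methods have mesh-independent rates, but these are sublinear [3, 17] or rely on a fixed viscosity [19].

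Here we answer the question for a class of monotone discretizations. The velocity enters the Schur complement through a Laplacian weighted by the density. The numerical viscosity of a Lax–Friedrichs scheme dissipates energy through a Laplacian with the same weights, up to bounded factors. Replacing the first by the second allows an exact reduction to an M-matrix. We obtain two results, both in exact arithmetic and with randomized algorithms.

1. For the two schemes of section 3, consider any iterate with positive density that satisfies the state equation and a strict CFL-type condition. Its Gauss–Newton system can be solved at nearly linear cost (Theorems 4.2 and 4.5). No regularity of the iterate is needed. The state Hessian may be any nonnegative diagonal matrix, which covers partial observations, congestion, and barriers on the density with any barrier parameter.
2. For the first scheme, with $n$ time levels and $N$ unknowns, the nonlinear problem can be solved without an initial guess in $Nn\log^{O(1)}(N/\varepsilon)$ operations (Theorem 5.3). Here the grid is periodic and the end densities have equal mass and entries at least $e^{-O(n)}$. The running costs are convex, Lipschitz and regular, and the kinetic energy is steepened near the CFL limit. In two space dimensions, with time step proportional to the mesh size, the bound is $N^{4/3}$ up to logarithms. By comparison, one classical nested dissection factorization costs $O(N^2)$.

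The choice of discretization matters. The scheme of [7] is not monotone and those of [12, 15] have no viscosity, so our theorems do not apply to them as they stand. Our second scheme is a staggered scheme of the latter type with $O(h)$ viscosity added. We do not study discretization errors; see [16] for a related vanishing viscosity scheme.

Several ingredients come from earlier work. Our change of variables is a linearized discrete Hopf–Cole transformation, whose monotone structure was used by Guéant [13] for viscous mean field games. The Lax–Friedrichs scheme was interpreted as a controlled random walk by Soga [23]. The M-matrix solvers are those of Cohen et al. [9, 10]. The closest precedents for our second result are the second-order methods for matrix scaling [2, 11]. They treat two marginals and an explicitly given kernel, whereas we have a cost on every time level and never form the kernel.

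Section 2 sets out the linear systems and our hypotheses, which section 3 verifies for the two schemes. The preconditioner is analyzed in section 4 and the nonlinear problem in section 5. Section 6 concludes.

## 2. Problem formulation

We consider

$$\min_{u,m}\ \frac{\alpha}{2}\int_0^1\!\!\int_\Omega u|m|^2\,dx\,dt+\mathcal G(u)\qquad\text{s.t.}\quad u_t+\nabla\cdot(um)=0,\quad u(0,\cdot)=u_0, \tag{2.1}$$

where $\Omega$ is $d$-dimensional and $\mathcal G$ is a sum of convex pointwise costs. In [7], $\mathcal G$ is a quadratic misfit at the final time.

Let $u^k$ be the vector of cell masses at level $k$. We use a two-level scheme

$$C_ku^k=M_ku^{k-1},\qquad k=1,\dots,n, \tag{2.2}$$

where $u^0$ is given and $C_k,M_k$ depend on $m$. We write it as $A(m)u=q$, with $A$ block lower bidiagonal, and put $G=\partial(A(m)u-q)/\partial m$. A Gauss–Newton step solves

$$\mathcal Hs=\begin{pmatrix}W&0&A^\top\\0&R&G^\top\\A&G&0\end{pmatrix}\begin{pmatrix}\delta u\\ \delta m\\ \delta p\end{pmatrix}=r. \tag{2.3}$$

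Here $W\succeq0$ is the diagonal Hessian of $\mathcal G$, and $R\succ0$ is the diagonal Hessian of the kinetic energy with respect to $m$. The order of $\mathcal H$ is $N$. Under the substitution $\delta(um)=u\,\delta m+m\,\delta u$, the matrix $\mathcal H$ is also the exact Newton matrix of the convex formulation in density and momentum.

Write $\|y\|_B^2=y^\top By$ and $U_k=\operatorname{diag}(u^k)$, and let $U=\operatorname{diag}(U_1,\dots,U_n)$. The *dissipation matrix* of the scheme is

$$F=\operatorname{diag}(F_1,\dots,F_n),\qquad F_k=C_kU_kC_k^\top-M_kU_{k-1}M_k^\top. \tag{2.4}$$

We make two hypotheses.

**(H1)** The entries of $M_k$ are nonnegative, the off-diagonal entries of $C_k$ are nonpositive, and all columns of both matrices sum to one. The vectors $u^0,\dots,u^n$ are positive and satisfy (2.2).

**(H2)** For some $\varsigma>0$ and $\kappa\ge1$, we have $\ \kappa^{-1}F\preceq\varsigma\,GR^{-1}G^\top\preceq F$.

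By (H1), each $C_k$ is strictly column diagonally dominant, so $A$ is nonsingular. We denote by $\omega\geq1$ the largest diagonal entry of the matrices $C_k$.

Dividing the objective by $\varsigma$ multiplies $GR^{-1}G^\top$ by $\varsigma$. Thus $\alpha$ has no effect on $\kappa$, and in section 4 we normalize to $\varsigma=1$.

## 3. Discretization

### 3.1. The split Lax–Friedrichs scheme

Take a periodic grid with $n_x\ge2$ cells of width $h=1/n_x$ in each direction, and $n_t$ time steps of length $\tau=1/n_t$. Split each step into $d$ substeps, one per direction, so that $n=dn_t$.

In a substep, cell $j$ sends the fractions $(1\pm m_j)/2$ of its mass to the two cells $j^\pm$ of the staggered grid that are displaced by $\pm h/2$ in the current direction. The control $m_j$ is a Courant number, corresponding to the velocity component $hm_j/(2\tau)$. Thus

$$C_k=I,\qquad (M_k)_{j^\pm,j}=\tfrac12(1\pm m^k_j). \tag{3.1}$$

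Up to the factor $\alpha h^2/(4\tau)$, the kinetic energy is $\frac12\sum_{k,j}u_j^{k-1}(m_j^k)^2$.

**Proposition 3.1.** *Suppose that $u^0>0$, that (2.2) holds, and that $|m_j^k|\le\beta<1$ for all $j,k$. Then (H1) and (H2) hold with $\omega=1$ and $\kappa=1/(1-\beta^2)$.*

*Proof.* Hypothesis (H1) is clear. With $\Delta_j^k=(y^k_{j^+}-y^k_{j^-})/2$, we have

$$y^\top GR^{-1}G^\top y=\sum_{k,j}u_j^{k-1}(\Delta_j^k)^2,\qquad y^\top Fy=\sum_{k,j}u_j^{k-1}\bigl(1-(m_j^k)^2\bigr)(\Delta_j^k)^2.$$

The second identity is the formula for the variance of a two-point distribution. Take $\varsigma=1-\beta^2$. □

### 3.2. Finite volumes with artificial viscosity

Consider a two-point flux mesh with periodic or no-flux boundary conditions. Cell $i$ has volume $v_i$. The face $e$ between cells $i$ and $j$ has area $|e|$, and the two cell centers are at distance $h_e$. The control is the normal velocity $m_{ij}=-m_{ji}$.

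Fix $\theta\in[0,1]$. At step $k$ put

$$\bar u=\theta u^k+(1-\theta)u^{k-1},\qquad \rho_i=\bar u_i/v_i,\qquad \rho_e=(\rho_i+\rho_j)/2.$$

The flux from $i$ to $j$ is $|e|\,[\rho_em_{ij}+\nu(\rho_i-\rho_j)/h_e]$, where $\nu>0$. The kinetic energy of the step is $\frac\tau2\sum_e|e|h_e\rho_em_{ij}^2$, up to the factor $\alpha$. Hence $C_k=I+\theta\tau B$ and $M_k=I-(1-\theta)\tau B$, where

$$(B^\top y)_i=\sum_jr_{ij}(y_i-y_j),\qquad r_{ij}=\frac{|e|}{v_i}\Bigl(\frac{\nu}{h_e}+\frac{m_{ij}}2\Bigr).$$

**Proposition 3.2.** *Suppose that $u^0>0$, that (2.2) holds, and that at every step*

$$h_e|m_{ij}|\le2\beta\nu,\qquad \tau\sum_jr_{ij}\le\sigma,$$

*where $\beta<1$ and $(1-\theta)\sigma<1$. Then (H1) and (H2) hold with*

$$\omega\le1+\theta\sigma,\qquad \kappa=\frac{1+\beta}{1-\beta}\cdot\frac{1+\theta\sigma}{1-(1-\theta)\sigma}.$$

*Proof.* The rates $r_{ij}$ are nonnegative, $M_k$ has a positive diagonal, and $C_k$ is a nonsingular M-matrix. This gives (H1).

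Let $\mathcal D(y)=\sum_{i,j}\bar u_ir_{ij}(y_i-y_j)^2$. Expanding (2.4) and using $u^k-u^{k-1}=-\tau B\bar u$, we find

$$y^\top F_ky=\tau\mathcal D(y)+\tau^2\theta^2\|B^\top y\|^2_{U_k}-\tau^2(1-\theta)^2\|B^\top y\|^2_{U_{k-1}}.$$

By Cauchy–Schwarz, $\tau\sum_i\bar u_i(B^\top y)_i^2\le\sigma\mathcal D(y)$. Since $\theta u^k\le\bar u$ and $(1-\theta)u^{k-1}\le\bar u$, it follows that

$$(1-(1-\theta)\sigma)\,\tau\mathcal D(y)\le y^\top F_ky\le(1+\theta\sigma)\,\tau\mathcal D(y).$$

The weight of face $e$ in $\mathcal D$ is $\bar u_ir_{ij}+\bar u_jr_{ji}$, which lies between the two numbers $2\nu(1\pm\beta)|e|\rho_e/h_e$. The $k$th block of $GR^{-1}G^\top$ has the quadratic form $\tau\sum_e(|e|\rho_e/h_e)(y_i-y_j)^2$. Hence (H2) holds with $\varsigma=2\nu(1-\beta)(1-(1-\theta)\sigma)$. □

For bounded velocities on quasi-uniform meshes, the assumptions are met with $\nu$ and $\tau$ proportional to $h$. For example, $\theta=\beta=\frac12$ and $\sigma=1$ give $\kappa=9$.

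The state equation can always be restored by a forward solve. Alternatively, in either scheme $G$ and $R$ may be evaluated at another positive density $u'$. This multiplies $\kappa$ by at most $\max(u'/u)/\min(u'/u)$.

## 4. The preconditioner

Throughout this section we assume (H1), and (H2) with $\varsigma=1$. As in [7], we perturb the singular block $W$ in the preconditioner only. Our perturbation, however, is weighted by the density:

$$W_p=W+\tfrac1nU^{-1}.$$

The Schur complement of the perturbed Hessian, and our approximation to it, are

$$S=AW_p^{-1}A^\top+GR^{-1}G^\top,\qquad \hat S=AW_p^{-1}A^\top+F.$$

We use the standard block diagonal form [6],

$$\mathcal P=\operatorname{diag}(W_p,R,\hat S).$$

For $y=(y^1,\dots,y^n)$, put $\hat y^k=M_{k+1}^\top y^{k+1}$ for $0\le k<n$, and $\hat y^n=0$. We write $\hat y=(\hat y^1,\dots,\hat y^n)$. Then $(A^\top y)^k=C_k^\top y^k-\hat y^k$.

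### 4.1. Spectral properties of the preconditioned matrix

We first describe $F$. For a vector $y$ on level $k$, define

$$\Gamma_k(y)=\sum_{i\ne j}|(C_k)_{ij}|\,u_j^k(y_i-y_j)^2,\qquad V_k(y)=\sum_{i,j}(M_k)_{ij}\,u_j^{k-1}\bigl(y_i-(M_k^\top y)_j\bigr)^2.$$

**Lemma 4.1.** *Let $\eta=C_k^\top y-y$. Then:*

*(a) $y^\top F_ky=\Gamma_k(y)+V_k(y)+\|\eta\|^2_{U_k}$, and $\|\eta\|_{U_k}^2\le(\omega-1)\Gamma_k(y)$.*

*(b) $\Gamma_k(y)\le4\omega\|y\|_{U_k}^2$, and $V_k(y)+\|M_k^\top y\|^2_{U_{k-1}}\le\omega\|y\|^2_{U_k}$.*

*(c) $0\preceq F\preceq nAUA^\top$.*

*Proof.* Write $C=C_k$ and $v=Cu^k=M_ku^{k-1}$. The two expressions for $v$ give

$$V_k(y)+\|M_k^\top y\|^2_{U_{k-1}}=\sum_iv_iy_i^2=\|y\|^2_{U_k}+\sum_{i\ne j}|C_{ij}|u^k_j(y_j^2-y_i^2). \tag{4.1}$$

Also $\eta_j=\sum_{i\ne j}|C_{ij}|(y_j-y_i)$. Subtracting the right-hand side of (4.1) from $\|y+\eta\|^2_{U_k}$ leaves $\Gamma_k(y)+\|\eta\|_{U_k}^2$, which proves the identity in (a). The inequality follows from Cauchy–Schwarz and $\sum_{i\ne j}|C_{ij}|=C_{jj}-1$.

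Since $v\ge0$, we have $\sum_{j\ne i}|C_{ij}|u_j^k\le\omega u_i^k$. Together with the column bound and $(y_i-y_j)^2\le2y_i^2+2y_j^2$, this gives the first part of (b). The second follows from (4.1) and $v\le\omega u^k$.

For (c), part (a) gives $F\succeq0$. Now let $y$ range over all levels, and set

$$a_k=\|C_k^\top y^k\|_{U_k},\quad \hat a_k=\|\hat y^k\|_{U_k},\quad f_k=\|(A^\top y)^k\|_{U_k},\quad s_k=\sum_{l\ge k}f_l.$$

We have $\hat a_{k-1}\le a_k\le\hat a_k+f_k$ and $\hat a_n=0$, so $\hat a_k\le s_{k+1}$. Therefore

$$y^\top Fy=\sum_{k=1}^n(a_k^2-\hat a_{k-1}^2)\le\sum_{k=1}^n(a_k^2-\hat a_k^2)\le\sum_{k=1}^n(2s_{k+1}f_k+f_k^2)=s_1^2\le n\|A^\top y\|_U^2.\qquad□$$

**Theorem 4.2.** *Under (H1) and (H2), for every diagonal $W\succeq0$,*

$$\kappa^{-1}\hat S\preceq S\preceq\hat S.$$

*Moreover, $\mathcal H$ is nonsingular, and the eigenvalues $\mu$ of $\mathcal P^{-1}\mathcal H$ are real and satisfy*

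$$\frac1{5\kappa}\le|\mu|\le2.$$

*Proof.* The first assertion is immediate from (H2).

By (H2) and Lemma 4.1(c), $\|U^{-1/2}A^{-1}GR^{-1/2}\|_2^2\le n$. Thus

$$A\,\delta u+G\,\delta m=0\quad\Longrightarrow\quad\tfrac1n\|\delta u\|_{U^{-1}}^2\le\|\delta m\|_R^2. \tag{4.2}$$

Let $\mathcal P_0=\operatorname{diag}(W_p,R,S)$. Then

$$\mathcal H_0=\mathcal P_0^{-1/2}\mathcal H\mathcal P_0^{-1/2}=\begin{pmatrix}H&Z^\top\\Z&0\end{pmatrix},\qquad ZZ^\top=I,\quad0\preceq H\preceq I.$$

Clearly $\|\mathcal H_0\|_2\le2$. By (4.2), $z^\top Hz\ge\frac12|z|^2$ on $\ker Z$.

Let $(z,p)\neq0$ satisfy $Hz+Z^\top p=\mu z$ and $Zz=\mu p$. We show that $|\mu|>1/5$.

If $\mu=0$, then $z\in\ker Z$ and $z^\top Hz=0$. This forces $z=0$ and $p=0$, which is impossible.

If $\mu<0$, then $p\ne0$ and $Z(H+|\mu|I)^{-1}Z^\top p=|\mu|p$. Hence $|\mu|\ge1/(1+|\mu|)$, so $|\mu|>1/2$.

If $0<\mu\le1/5$, write $z=z_0+z_1$, with $z_0\in\ker Z$ and $z_1=\mu Z^\top p$. Testing the first equation with $z_0-z_1$ and with $z$ gives, respectively,

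$$(\tfrac12-\mu)|z_0|^2\le(\mu+\mu^2)|p|^2,\qquad(1-\mu^2)|p|^2\le|z_0|^2.$$

So $0.96|p|^2\le|z_0|^2\le0.8|p|^2$, which again forces $(z,p)=0$.

Finally, $\mathcal P^{-1/2}\mathcal H\mathcal P^{-1/2}=Y^\top\mathcal H_0Y$ with $Y=\mathcal P_0^{1/2}\mathcal P^{-1/2}$. The singular values of $Y$ lie in $[\kappa^{-1/2},1]$, and the bounds follow. □

Thus conjugate gradients for $S$, and MINRES for $\mathcal H$, converge with these preconditioners at rates depending only on $\kappa$. For the split scheme with Courant numbers at most $1/2$, the preconditioned Schur complement has condition number at most $4/3$.

### 4.2. Applying the preconditioner

The matrix $\hat S$ is generally not an M-matrix. It becomes one after we introduce a second unknown $w$ at each node. Put

$$D=W_pU\succeq\tfrac1nI,\qquad T=(I+D)^{-1}=\operatorname{diag}(T_1,\dots,T_n),\qquad T_0=0.$$

Define $\mathcal L$ as the matrix of the following system in $\xi=(y,w)$, where $k=1,\dots,n$:

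$$U_k\bigl[C_k^\top y^k-T_k\hat y^k-(I-T_k)w^k\bigr]=0, \tag{4.3a}$$

$$C_kU_kw^k-M_kU_{k-1}\bigl[T_{k-1}w^{k-1}+(I-T_{k-1})\hat y^{k-1}\bigr]=f^k. \tag{4.3b}$$

Rows (4.3a) are associated with $y^k$, and rows (4.3b) with $w^k$.

**Lemma 4.3.** *System (4.3) has a unique solution, and its first component is $y=\hat S^{-1}f$. The matrix $\mathcal L$ has nonpositive off-diagonal entries. Its row sums vanish except at $y^n$, and its column sums vanish except at $w^n$. In both exceptional cases they equal $T_nu^n>0$.*

*Proof.* Let $z=D^{-1}A^\top y$ and $z^0=0$. Since $I-T=DT$, equation (4.3a) is equivalent to

$$w^k=C_k^\top y^k+z^k. \tag{4.4}$$

It follows that $w^k-\hat y^k=(I+D_k)z^k$. So the bracket in (4.3b) equals $\hat y^{k-1}+z^{k-1}$, also for $k=1$. Equation (4.3b) becomes $Fy+AUz=f$. As $Uz=W_p^{-1}A^\top y$, this is $\hat Sy=f$.

The signs follow from (H1). The row sums follow from $C_k^\top\mathbf 1=M_k^\top\mathbf 1=\mathbf 1$ and (2.2). The column sums at $y^k$ are

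$$C_ku^k-M_kT_{k-1}u^{k-1}-M_k(I-T_{k-1})u^{k-1}=0.$$

Those at $w^k$ are $u^k-(I-T_k)u^k-T_ku^k$, with the last term absent when $k=n$. □

One can view $\mathcal L$ as describing a particle that follows the numerical flow and occasionally reverses its direction in time. The reversal probabilities are the entries of $I-T$. Observations, penalties and barriers change only these probabilities, which explains why $W$ can be arbitrary.

We next show that (4.3) need only be solved to a tolerance independent of $W$ and of the density. Let $\mathcal E(\xi)=\xi^\top(\mathcal L+\mathcal L^\top)\xi$.

**Lemma 4.4.** *Let $\xi=(y,w)$ solve (4.3), and let $\xi'=(y',w')$ satisfy $\mathcal E(\xi'-\xi)\le\delta^2\mathcal E(\xi)$. Then*

$$\|y'-y\|_{\hat S}\le15\,\omega n\,\delta\,\|y\|_{\hat S}.$$

*Proof.* For arbitrary $\xi=(y,w)$, the form $\mathcal E(\xi)$ is $\sum_{a\ne b}|\mathcal L_{ab}|(\xi_a-\xi_b)^2$ plus the squares $\xi_a^2$ weighted by the row and column sums. Treat each column of $M_k$ as a probability distribution, and split each mean square into a variance and a squared mean. The variances occur with weights $T_{k-1}$ and $I-T_{k-1}$, and add up to $V_k$. We obtain

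$$\mathcal E(y,w)=Q(y)+Q(w)+Q_0(w-y), \tag{4.5}$$

where

$$Q(y)=\sum_{k=1}^n(\Gamma_k+V_k)(y^k)+\|y-\hat y\|^2_{UT},$$

$$Q_0(e)=\|e\|^2_{U(I-T)}+\sum_{k=0}^{n-1}\|\hat e^k\|^2_{U_k(I-T_k)}.$$

Lemma 4.1(b) gives $Q(e)\le8\omega\|e\|_U^2$ and $Q_0(e)\le2\omega\|e\|_U^2$.

Put $\eta^k=C_k^\top y^k-y^k$, so that $A^\top y=\eta+y-\hat y$. By Lemma 4.1(a),

$$\|y\|_{\hat S}^2=\sum_k(\Gamma_k+V_k)(y^k)+\|\eta\|_U^2+\|A^\top y\|^2_{UD^{-1}}. \tag{4.6}$$

Since $D^{-1}\preceq2nT$, the last term is at most $4n\|\eta\|_U^2+4n\|y-\hat y\|_{UT}^2$. Using the bound on $\eta$ in Lemma 4.1(a), we get

$$\|y\|^2_{\hat S}\le5\omega n\,Q(y)\le5\omega n\,\mathcal E(y,w)\qquad\text{for all }y,w. \tag{4.7}$$

Conversely, $T\preceq I$ and $T\preceq D^{-1}$ give $Q(y)\le2\|y\|^2_{\hat S}$. For the solution of (4.3), equation (4.4) shows that $e=w-y=\eta+D^{-1}A^\top y$. Hence $\|e\|_U^2\le2n\|y\|_{\hat S}^2$ by (4.6), and

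$$\mathcal E(\xi)\le3Q(y)+2Q(e)+Q_0(e)\le42\,\omega n\,\|y\|^2_{\hat S}.$$

Apply (4.7) to $\xi'-\xi$, and note that $5\cdot42<15^2$. □

We use two published solvers. An *Eulerian Laplacian* is a matrix with nonpositive off-diagonal entries and zero row and column sums. In both statements, $L$ has order $O(N)$ and $O(N)$ nonzero entries, and $0<\delta<1/2$.

**(S1)** [9, Corollary 1.2]. Let $L$ be the Eulerian Laplacian of a connected graph, and let $r\perp\mathbf 1$. In $N\log^{O(1)}(N)\log(1/\delta)$ operations one can compute, with high probability, an $x$ such that $\|x-L^\dagger r\|_{L+L^\top}\le\delta\|L^\dagger r\|_{L+L^\top}$.

**(S2)** [10, section 7.3], combined with [9]. Let $L=(1+\lambda)I-P$, where $\lambda>0$ and $P$ is nonnegative with row sums at most one. In $N\log^{O(1)}(N(1+1/\lambda)/\delta)$ operations one can compute, with high probability, an $x$ such that $\|Lx-r\|_\infty\le\delta\|r\|_\infty$.

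As in [9], arithmetic is exact. We take $0<\varepsilon<1/2$, with $\kappa$ and $\log(1/\varepsilon)$ at most polynomial in $N$, so that all calls succeed together with high probability.

**Theorem 4.5.** *Assume (H1) and (H2), and suppose that $C_k$, $M_k$ and $G$ have $O(1)$ nonzero entries per column. For every diagonal $W\succeq0$ and every $r$, one can compute, with high probability, a vector $s$ such that*

$$\|s-\mathcal H^{-1}r\|_{\mathcal P}\le\varepsilon\|\mathcal H^{-1}r\|_{\mathcal P}$$

*in $\kappa^2N\log^{O(1)}(\kappa\omega N)\log(1/\varepsilon)$ operations.*

*Proof.* Let $J=(I,\,-\mathbf 1)$. By Lemma 4.3, $L=J^\top\mathcal LJ$ is an Eulerian Laplacian whose kernel consists of the constants. It has $O(N)$ nonzero entries. If $Lx=J^\top(0,f)$, then $Jx$ solves (4.3). Moreover $\|x\|^2_{L+L^\top}=\mathcal E(Jx)$ for every $x$.

By Lemma 4.4, one call to (S1) with tolerance $\delta/(15\omega n)$ therefore applies $\mathcal P^{-1}$ with relative error at most $\delta$ in the $\mathcal P$-norm. Take $\delta=1/(600\kappa^2)$. Starting from $s=0$, iterate

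$$s\leftarrow s+\tfrac14\mathcal P^{-1}\mathcal H\mathcal P^{-1}(r-\mathcal Hs).$$

The matrix $\mathcal P^{-1}\mathcal H$ is self-adjoint in the $\mathcal P$-inner product. By Theorem 4.2, an exact step multiplies the norm of the error by at most $1-1/(100\kappa^2)$. The two inexact applications add at most $\frac14(4\delta+8\delta)=1/(200\kappa^2)$ to this factor. Hence $O(\kappa^2\log(1/\varepsilon))$ steps suffice. □

The $\mathcal P$-norm controls the natural error $\|\delta u\|_W^2+\|\delta m\|_R^2$ of the step. Any other solver for (4.3) may replace (S1). If its cost involves the logarithm of the ratio of the matrix entries, the total cost inherits that factor, but the number of calls and their tolerance are unchanged.

## 5. An inexact Newton method for the nonlinear problem

We now bound the cost of the whole optimization. We use the scheme of section 3.1 with $n_t\ge n_x$, so that every initial cell is joined to every final cell by a path. Indices $i,j$ now denote space-time nodes, and $X_k$ is the set of nodes on level $k$.

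Fix $\beta\in[0,1)$. Let $\ell$ be the continuous convex function on $[-1,1]$, of class $C^1$ in the interior, with

$$\ell(m)=\tfrac12m^2\quad(|m|\le\beta),\qquad \ell''(m)=\frac1{1-m^2}\quad(\beta<|m|<1).$$

The discrete problem is

$$J_*=\min\ \sum_{j\notin X_n}u_j\ell(m_j)+\sum_{i\notin X_0}g_i(u_i)\qquad\text{s.t.}\quad A(m)u=q,\quad|m_j|\le1. \tag{5.1}$$

Since $\ell(m)\ge m^2/2$, any minimizer for the purely quadratic energy whose Courant numbers are at most $\beta$ also minimizes (5.1).

Let $b$ be the target density. For a constant $K\ge1$, call $g$ *regular* if it is convex and continuous on $[0,\infty)$, is $C^3$ on $(0,\infty)$, and satisfies $|ug'''(u)|\le Kg''(u)$ there. We assume the following.

**(N1)** The vectors $u^0$ and $b$ have total mass one and entries at least $e^{-Kn}$.

**(N2)** On levels $1,\dots,n-1$, each $g_i$ is regular and $|g_i'|\le K$.

**(N3)** On level $n$, either each $g_i$ is regular with $g_i'(b_i)=0$, or each $g_i$ is the convex indicator function of $\{b_i\}$.

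Assumption (N3) includes the quadratic misfit of [7] with any weight, and the exact endpoint constraint of [4]. For fixed $\alpha$ and $\tau\asymp h$, assumption (N2) admits, uniformly in $h$, bounded measurable potentials and saturating congestion with marginal cost $u/(1+u/u_{\max})$.

For $j\in X_0$, let $g_j$ be the indicator of $\{u_j^0\}$. For every node and every real $s$, there is a unique pair $u>0$, $\pi\in\partial g_i(u)$ with $\log u+\pi=s$. We write $\pi=\Pi_i(s)$. Evaluations of $\Pi_i$, $\Pi_i'$, $g_i$, $\exp$ and $\log$ count as single operations.

### 5.1. Continuation for monotone maps

Call $\chi\in C^2(\mathbb R)$ *$K$-admissible* if

$$0\le\chi'\le1,\qquad|\chi''|\le K\chi'(1-\chi').$$

The next lemma gives a Newton-type method whose convergence radius does not depend on the dimension. Its key estimate, (5.2), is a discrete version of the one used by Tevzadze [24] for quadratic backward stochastic differential equations.

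**Lemma 5.1.** *Suppose that each component of a map $\mathcal T$ is either constant or of the form $\xi_a+\chi(\xi_{a'}-\xi_a)$, where $\chi$ is $K$-admissible. Suppose that $\mathcal T$ has a fixed point $\xi_*$ with $\|\xi_*\|_\infty\le\Lambda$, for a known $\Lambda\ge1$. Then for $0<\delta<1/2$ one can find $\xi$ such that*

$$\|\mathcal T\xi-\xi\|_\infty\le\delta,\qquad\|\xi\|_\infty\le3\Lambda,$$

*using $O(K\Lambda\log^2(K\Lambda/\delta))$ evaluations of $\mathcal T$ and $\mathcal T'$ and calls to (S2). In these calls, $1/\lambda$ and the inverse tolerance are polynomial in $K\Lambda/\delta$.*

*Proof.* The Jacobian of $\mathcal T$ is nonnegative with row sums at most one, so $\mathcal T$ is nonexpansive in the maximum norm. Put $r_\lambda(\xi)=\mathcal T\xi-(1+\lambda)\xi$ and $\eta=1/(48K)$.

*Correction at fixed $\lambda$.* Suppose that $r_0=r_\lambda(\xi)$ satisfies $\|r_0\|_\infty\le\lambda\eta$. We show how to reduce the residual to $\lambda\eta/2$.

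Let $P=\mathcal T'(\xi)$ and $L=(1+\lambda)I-P$. Then $L^{-1}$ is entrywise nonnegative, and the norm $\|f\|_*=\|L^{-1}|f|\,\|_\infty$ satisfies

$$\frac{\|f\|_\infty}{1+\lambda}\le\|f\|_*\le\frac{\|f\|_\infty}{\lambda},\qquad\|L^{-1}f\|_\infty\le\|f\|_*.$$

With products taken componentwise, let $v(z)=P(z^2)-(Pz)^2\geq0$. If $Lz=f$, then $(Pz)^2\ge2z\,Pz-z^2=(1+2\lambda)z^2-2zf$. Hence $v(z)\le-L(z^2)+2|z||f|$. Applying $L^{-1}$ yields

$$\|v(z)\|_*\le2\|f\|_*^2. \tag{5.2}$$

Let $e(z)=\mathcal T(\xi+z)-\mathcal T\xi-Pz$ and $\Theta(f)=r_0+e(L^{-1}f)$. Then $r_\lambda(\xi+z)=\Theta(f)-f$ when $f=Lz$.

In a nonconstant component, put $s=\xi_{a'}-\xi_a$ and $\zeta=\chi'(1-\chi')$. That component of $v(z)$ is $\zeta(s)(z_{a'}-z_a)^2$. Since $|\zeta'|\le K\zeta$, we have $|\chi''(s+x)|\le2K\zeta(s)$ for $|x|\le4\eta$. So for $\|z\|_\infty,\|z'\|_\infty\le2\eta$,

$$|e(z)-e(z')|\le2K\sqrt{v(z)+v(z')}\,\sqrt{v(z-z')}.$$

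Apply $L^{-1}$, use Cauchy–Schwarz in each row, and then use (5.2). On the ball of radius $2\eta$ in the norm $\|\cdot\|_*$, we obtain

$$\|\Theta(f)-\Theta(f')\|_*\le8\sqrt2\,K\eta\,\|f-f'\|_*\le\tfrac14\|f-f'\|_*.$$

As $\|\Theta(0)\|_*\le\eta$, this ball is mapped into the ball of radius $3\eta/2$.

Set $\epsilon_1=\lambda\eta/(8(1+\lambda))$ and $z_0=0$. Use (S2) to solve $Lz_{l+1}=r_0+e(z_l)$ with residual at most $\lambda\epsilon_1$ in the maximum norm. A relative tolerance $\lambda^2/(16(1+\lambda)^2)$ suffices. The vectors $Lz_l$ stay in the ball, and $\varrho_l=\|r_\lambda(\xi+z_l)\|_*$ satisfies

$$\varrho_{l+1}\le\tfrac14(\varrho_l+\epsilon_1)+\epsilon_1.$$

Thus $\varrho_l\le4^{-l}\eta+2\epsilon_1$. After $O(\log(2+1/\lambda))$ steps we have $\varrho_l\le4\epsilon_1$, and hence $\|r_\lambda(\xi+z_l)\|_\infty\le\lambda\eta/2$.

*Continuation in $\lambda$.* We maintain $\|r_\lambda(\xi)\|_\infty\le\lambda\eta/2$. This holds for $\xi=0$ and $\lambda=4\Lambda/\eta$, since $\|\mathcal T0\|_\infty\le2\Lambda$. From

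$$(1+\lambda)(\xi-\xi_*)=\mathcal T\xi-\mathcal T\xi_*-\lambda\xi_*-r_\lambda(\xi)$$

we get $\|\xi-\xi_*\|_\infty\le\Lambda+\eta/2$, so $\|\xi\|_\infty\le3\Lambda$.

For $\lambda'=\lambda/(1+\eta/(7\Lambda))$, it follows that

$$\|r_{\lambda'}(\xi)\|_\infty\le\lambda\eta/2+3\Lambda(\lambda-\lambda')\le\lambda'\eta.$$

A correction at $\lambda'$ restores the invariant. After $O(K\Lambda\log(K\Lambda/\delta))$ stages we reach $\lambda\le\delta/(4\Lambda)$, and then $\|\mathcal T\xi-\xi\|_\infty\le4\Lambda\lambda\le\delta$. □

### 5.2. The entropic subproblem

Give each edge $j\to i=j^\pm$ a weight $a_{ji}>0$. For a vector $\pi$ on the nodes, define a measure on paths $x$ from $X_0$ to $X_n$ by

$$\mu_x=a_x\exp\Bigl(-\sum_{i\in x}\pi_i\Bigr), \tag{5.3}$$

where $a_x$ is the product of the edge weights along $x$. Such measures are familiar from entropic transport [5, 14]. The mass through node $i$ is $e^{y_i-w_i-\pi_i}$, where

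$$y_j=\log\sum_ia_{ji}e^{\bar y_i},\qquad w_i=-\log\sum_ja_{ji}e^{-\bar w_j},\qquad\bar y_i=y_i-\pi_i,\qquad\bar w_i=w_i+\pi_i. \tag{5.4}$$

The first equation is replaced by $y=0$ on $X_n$, and the second by $w=0$ on $X_0$.

Substitute $\pi_i=\Pi_i(y_i-w_i)$. The right-hand sides of (5.4) then define a map $\mathcal T$ of $\xi=(y,w,\bar y,\bar w)$. Its fixed point equation is the nonlinear counterpart of (4.3).

**Lemma 5.2.** *Assume (N1)–(N3), and let $|\log a_{ji}|\le K'$. Then $\mathcal T$ satisfies the hypotheses of Lemma 5.1 with constant $K+1$ and $\Lambda=O((1+K+K')n)$.*

*Proof.* Each sum in (5.4) has two terms. So the first two equations have the required form, with $|\chi''|=\chi'(1-\chi')$. The last two use $\chi(s)=s-\Pi_i(s)$ and $\chi=\Pi_i$. For an indicator function, $\Pi_i'=1$. For regular $g_i$, put $c=ug_i''(u)$. Then

$$\Pi_i'=\frac c{1+c},\qquad|\Pi_i''|=\frac{|c+u^2g_i'''(u)|}{(1+c)^3}\le(K+1)\Pi_i'(1-\Pi_i').$$

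Both choices of $\chi$ are therefore $(K+1)$-admissible.

To obtain a fixed point, minimize

$$\sum_x\mu_x\bigl(\log(\mu_x/a_x)-1\bigr)+\sum_ig_i(u_i),\qquad u_i=\sum_{x\ni i}\mu_x,$$

over $\mu\ge0$. The feasible set is compact. It contains a strictly positive measure, obtained by spreading the mass $u_j^0b_i$ evenly over the paths from $j$ to $i$. The entropy has slope $-\infty$ at zero, so the minimizer is strictly positive. The Lagrange conditions give (5.3) with $\pi_i\in\partial g_i(u_i)$. Define $\xi_*$ by (5.4). Then $s_i=y_i-w_i=\log u_i+\pi_i$, so $\pi_i=\Pi_i(s_i)$ and $\xi_*$ is a fixed point.

It remains to bound $\xi_*$. For $j\in X_0$ and $i\in X_n$, let $Z_{ji}$ be the sum of (5.3) over paths from $j$ to $i$, with the two endpoint terms $\pi_j,\pi_i$ omitted. There are between $1$ and $2^n$ such paths. By (N2),

$$|\log Z_{ji}|\le\Lambda_0:=(1+K+K')n.$$

Since $e^{s_i}=\sum_je^{-\pi_j}Z_{ji}$ on $X_n$, the oscillation of $s$ on $X_n$ is at most $2\Lambda_0$.

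We may assume that $\min_{X_n}(s_i-\log b_i)\le0\le\max_{X_n}(s_i-\log b_i)$. For regular terminal costs, $s_i-\log b_i$ has the sign of $u_i-b_i$, so this follows from equality of the masses. For the exact constraint, it is arranged by adding a constant to $\pi$ on $X_n$ and subtracting it on $X_0$.

By (N1), we conclude that $|s_i-\log b_i|\le3\Lambda_0$ on $X_n$. Since $\Pi_i$ is $1$-Lipschitz and vanishes at $\log b_i$, also $|\pi_i|\le3\Lambda_0$ there. The backward recursion in (5.4) now gives $y=O(\Lambda_0)$. On $X_0$ we have $\pi_j=y_j-\log u_j^0=O(\Lambda_0)$. The forward recursion gives $w=O(\Lambda_0)$, and the bounds on $\bar y,\bar w$ follow. □

### 5.3. The total cost

The outer iteration is a Bregman gradient method, analyzed by the relative smoothness argument of [20].

**Theorem 5.3.** *Consider problem (5.1) for the periodic split scheme with $n_t\ge n_x$, under (N1)–(N3). With high probability, one can compute a control $m$ with $|m_j|<1$, its exact state $u$, and a positive vector $\tilde u$ such that*

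$$\max_i\Bigl|\log\frac{\tilde u_i}{u_i}\Bigr|\le\varepsilon,\qquad\sum_{j\notin X_n}u_j\ell(m_j)+\sum_{i\notin X_0}g_i(\tilde u_i)\le J_*+\varepsilon,$$

*in $O(Nn\log^{O(1)}(N/\varepsilon))$ operations. The constant depends only on $K$ and $\beta$. For fixed $d$ and $n_t\asymp n_x$, the cost is $O(N^{1+1/(d+1)}\log^{O(1)}(N/\varepsilon))$.*

The vector $\tilde u$ accommodates the exact endpoint constraint. In that case $\tilde u^n=b$, so the target is met to relative accuracy $O(\varepsilon)$ in every cell.

*Proof.* Let

$$\phi(m)=\tfrac{1+m}2\log(1+m)+\tfrac{1-m}2\log(1-m),\qquad\psi=\phi-\ell.$$

Since $\phi''=1/(1-m^2)$, both $\psi$ and $\beta^2\phi-\psi$ are convex. Also $\psi(0)=0$ and $|\psi'|\le\operatorname{artanh}\beta$.

Write $p_{jj^\pm}=(1\pm m_j)/2$. Fix a minimizer $(u^*,m^*)$ of (5.1), which exists by compactness and connectivity, and put

$$\mathcal B(m)=\sum_ju_j^*\sum_ip^*_{ji}\log\frac{p^*_{ji}}{p_{ji}}\ge0.$$

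The inner sum is the Bregman divergence of $\phi$ between $m_j^*$ and $m_j$. In particular, $\mathcal B(0)\le n\log2$. Below, $g(u)$ and $\langle\pi,u\rangle$ denote sums over the nodes outside $X_0$.

*One outer step.* Given the current control $m^{\rm old}$, let $t_j$ be the tangent line to $\psi$ at $m_j^{\rm old}$. Set $a_{jj^\pm}=\frac12e^{t_j(\pm1)}$, so that $|\log a_{ji}|\le\log2+3\operatorname{artanh}\beta$. For a control $m$ with state $u$, define

$$\mathcal I(m)=\sum_ju_j\bigl(\phi(m_j)-t_j(m_j)\bigr)=\sum_ju_j\sum_ip_{ji}\log\frac{p_{ji}}{a_{ji}}.$$

The two convexity properties give

$$\mathcal I(m)\ge\sum_ju_j\ell(m_j),\qquad\mathcal I(m^*)\le\sum_ju_j^*\ell(m_j^*)+\beta^2\mathcal B(m^{\rm old}). \tag{5.5}$$

Apply Lemmas 5.1 and 5.2 with $\delta=\varepsilon/(336\Lambda n^2)$. From the resulting $\xi$, set $\pi_i=\Pi_i(y_i-w_i)$ and $\tilde u_i=e^{y_i-w_i-\pi_i}$. Then $\pi_i\in\partial g_i(\tilde u_i)$, and $\tilde u=u^0$ on $X_0$. Also $|\pi_i|\le|\bar w_i-w_i|+\delta\le7\Lambda$.

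With this $\pi$ held fixed, solve (5.4) exactly by one backward and one forward sweep. The solutions $y',w'$ differ from $y,w$ by at most $(2n+1)\delta\le3n\delta$. So the node masses of (5.3) are within a factor $e^{6n\delta}$ of $\tilde u$.

The measure (5.3) is Markov, with transition probabilities

$$p_{ji}=a_{ji}e^{y_i'-\pi_i-y_j'}. \tag{5.6}$$

These define the new control $m$. Its state $u$ is obtained by starting the same chain from $u^0$, which changes the masses by another factor of at most $e^{6n\delta}$. Since $u$ has mass one on each level,

$$\Bigl|\log\frac{\tilde u_i}{u_i}\Bigr|\le12n\delta\le\varepsilon,\qquad|\langle\pi,u-\tilde u\rangle|\le7\Lambda\cdot24n^2\delta=\frac\varepsilon2. \tag{5.7}$$

*Progress.* Substitute (5.6) into $\mathcal I(m^*)$. The terms in $y'$ telescope by conservation of mass, giving

$$\mathcal I(m^*)+\langle\pi,u^*\rangle=\mathcal B(m)-\sum_{j\in X_0}u_j^0y_j'.$$

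The same identity holds for $(u,m)$, with $\mathcal B(m)$ replaced by zero. Subtract the two identities, and use $g(u^*)\ge g(\tilde u)+\langle\pi,u^*-\tilde u\rangle$ and (5.7). We obtain

$$\mathcal I(m)+g(\tilde u)+\mathcal B(m)\le\mathcal I(m^*)+g(u^*)+\varepsilon/2.$$

With $\Delta=\sum_ju_j\ell(m_j)+g(\tilde u)-J_*$, inequalities (5.5) now give

$$\Delta+\mathcal B(m)\le\beta^2\mathcal B(m^{\rm old})+\varepsilon/2. \tag{5.8}$$

Start from $m=0$ and take $l$ outer steps, where $l\ge1$ is the least integer with $\beta^{2l}n\le\varepsilon/2$. If $\Delta>\varepsilon$ at all of them, then (5.8) would give $\mathcal B(m)<\beta^{2l}n-\varepsilon/2\le0$ at the last one. This is impossible. Hence the iterate with the smallest computed objective has $\Delta\le\varepsilon$.

There are $O(\log(n/\varepsilon))$ outer steps, and $\Lambda=O(n)$. Each step makes $O(n\log^2(n/\varepsilon))$ calls to (S2) with matrices having $O(N)$ nonzero entries. This proves the cost bound. □

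## 6. Conclusions

For the two monotone schemes considered here, numerical viscosity reduces the Gauss–Newton systems of optimal transport to diagonally dominant M-matrix systems. This gives a solver of the kind sought in [7], with nearly linear cost at every feasible iterate with positive density that satisfies a strict CFL-type condition. Under the further assumptions of section 5, the same structure gives a global complexity bound with polylogarithmic dependence on the accuracy.

The results are asymptotic, and we report no numerical experiments. In practice one would use a Krylov outer iteration and try a nonsymmetric multigrid method on (4.3). It remains open whether nearly linear cost is possible at rough iterates for schemes without viscosity, and whether the factor $n$ in Theorem 5.3 can be removed.
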